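\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\PLS}{\mathsf{PLS}}

\begin{document}

\title{Weighing benefits against losses \\ in congestion games with delays of arbitrary sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding an approximate Nash equilibrium in a congestion game with delays of both signs is $\PLS$-complete, even if every delay function has constant absolute value. In that problem the gain of a move is compared with the net cost of the player, in which penalties and rewards cancel. We ask what happens when the benefits of a move are compared with its losses. Call a state $\rho$-stable if the benefits of every move are at most $\rho$ times its losses. When all delays have the same sign, such a state is an approximate Nash equilibrium with factor $\rho$.

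We consider games with non-decreasing delays and explicitly listed strategies, symmetric or not. We compute in polynomial time a $(3+\eps)$-stable state when every delay function has constant absolute value. More generally, we compute an $O(1)$-stable state when the delays $d(t)$ never vanish and $\ln|d(t)|$ is $O(1)$-Lipschitz in $\sqrt t$. In market sharing games, where the delays are $-v/t$, we obtain the factor $1.602$. Finally, when the delays are positive multiples of finitely many fixed nonzero rational functions, we prove a dichotomy: some constant factor is achievable if none of these functions has a positive integer root, and otherwise every constant factor is $\PLS$-complete.
\end{abstract}

\section{Introduction}

In a congestion game every player selects a set of resources, and pays for each of them a delay which depends on the number of its users. Rosenthal~\cite{R73} showed by a potential function argument that these games have pure Nash equilibria. Finding one is complete for the class $\PLS$ of local search problems~\cite{JPY88,FPT04}, and so is finding an approximate one, whatever the approximation factor~\cite{SV08}.

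Two ways around this hardness are known for positive delays. In symmetric games with bounded jump, the approximate Nash dynamics converges quickly~\cite{CS07}. In asymmetric games with polynomial delays of bounded degree and non-negative coefficients, a carefully scheduled dynamics reaches an equilibrium up to a constant factor~\cite{CFGS11,FGS14,RS20}.

Magniez, de Rougemont, Santha and Zeitoun~\cite{MRSZ11} considered delays which can be negative, and which then act as rewards. They extended the first of these results to games where all delays are negative. For mixed signs they proved that the problem is $\PLS$-complete already in symmetric flip games, where a resource gives its users a fixed amount when they are few, and charges them the same amount when they are many.

Their reductions write an arbitrary delay as a sum of large terms which almost cancel. A state must then be rejected because of a gain which is significant relative to the net cost of the player, but negligible relative to what he receives and what he gives up. This suggests the following question. Suppose that a player moves only if the penalties he avoids and the rewards he obtains exceed, by some factor $\rho$, the penalties he incurs and the rewards he abandons. Can we find efficiently a state where nobody moves? When all delays have the same sign this requirement implies the usual one. The question therefore includes that of approximate equilibria in asymmetric negative games, for which we know of no earlier constant factor algorithm even with the delays $-v/t$.

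We show that the answer is positive for a large class of non-decreasing delays, without any symmetry assumption. In flip games every constant $\rho>3$ can be achieved. Some constant can be achieved as long as the delays do not vanish and their absolute values vary no faster than $\exp(\pm O(\sqrt t))$, where $t$ is the congestion. On the other hand, the multiples of any one delay function which takes both zero and nonzero values make the problem hard for every constant $\rho$. For instance, multiples of $t-3/2$ admit a constant factor, while multiples of $t-2$ admit none unless all of $\PLS$ can be solved in polynomial time.

\section{Preliminaries and results}
\subsection{Context}

\subsubsection{Congestion games}

We write $[n]=\{1,\ldots,n\}$. A {\em congestion game} $G=(n,E,(d_e)_{e\in E},(S_i)_{i\in[n]})$ has $n$ players, a set $E$ of $m$ {\em edges}, a non-decreasing {\em delay function} $d_e:[n]\to\mathbb Q$ for each edge, and a set of {\em strategies} $S_i\subseteq 2^E$ for each player. Throughout the paper the delay functions are non-decreasing and given by their tables, and the strategies are listed explicitly.

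In a {\em state} $s=(s_1,\ldots,s_n)$, the {\em congestion} $f_e(s)$ is the number of players who use $e$, and the {\em cost} of player $i$ is $c_i(s)=\sum_{e\in s_i}d_e(f_e(s))$. Replacing $s_i$ by $z$ gives the state $(s_{-i},z)$. This changes $c_i$ and the Rosenthal potential $\sum_e\sum_{t\le f_e(s)}d_e(t)$ by the same amount.

A game is {\em symmetric} if all the $S_i$ are equal. As in~\cite{MRSZ11}, it is {\em positive} if all delays are non-negative, {\em negative} if all delays are negative, and {\em non-alternating} if each delay function is of one of these two kinds. In these games the {\em jump} is $\alpha$-bounded if consecutive values of each delay function are within a factor $\alpha$ of each other. In a {\em flip game} each $d_e$ equals $-w_e$ below some threshold and $w_e$ from that threshold on, where $w_e>0$. By a {\em market sharing game} we mean a game with the delays $d_e(t)=-v_e/t$ of~\cite{GLMT06}, where $v_e>0$.

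\subsubsection{Approximate Nash equilibrium}

A state $s$ is an {\em $\eps$-approximate Nash equilibrium} if $c_i(s)-c_i(s_{-i},z)\le\eps|c_i(s)|$ for all $i$ and $z\in S_i$. For games of one sign it is convenient to use ratios. We call $s$ an {\em equilibrium with factor $\rho$} if, for all $i$ and $z\in S_i$, we have $c_i(s)\le\rho\,c_i(s_{-i},z)$ in the positive case, and $|c_i(s_{-i},z)|\le\rho\,|c_i(s)|$ in the negative case. In both cases $s$ is then a $(\rho-1)$-approximate Nash equilibrium.

\subsubsection{Stable states}

A {\em slot} is a pair $(e,t)\in E\times[n]$, and its {\em size} is $|d_e(t)|$. A {\em move} is a triple $\mu=(s,i,z)$ with $z\in S_i$. It {\em vacates} the slot $(e,f_e(s))$ for each $e\in s_i\setminus z$, and it {\em fills} the slot $(e,f_e(s)+1)$ for each $e\in z\setminus s_i$. Both events are called {\em crossings}. The {\em yield} of a crossing of $(e,t)$ is $d_e(t)$ if the slot is vacated, and $-d_e(t)$ if it is filled.

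The {\em benefit} $B(\mu)$ is the sum of the positive yields of $\mu$, and the {\em loss} $L(\mu)$ is the sum of the absolute values of its negative yields. Thus
$$c_i(s)-c_i(s_{-i},z)=B(\mu)-L(\mu).$$
For $\rho\ge1$, a state $s$ is {\em $\rho$-stable} if every move $\mu$ from $s$ satisfies
$$B(\mu)\le\rho\,L(\mu).$$
Giving more weight to losses than to benefits is the familiar idea of loss aversion~\cite{KT79}. A similar relaxation of Walrasian equilibrium is studied in~\cite{BDO18}.

The $1$-stable states are the pure Nash equilibria. A move which violates stability decreases the potential, so finding a $\rho$-stable state is in $\PLS$. In a positive game the costs before and after a move are $A+B$ and $A+L$, where $A\ge0$ comes from the edges which the player keeps. In a negative game their absolute values are $A+L$ and $A+B$. Therefore, {\em in positive games and in negative games, a $\rho$-stable state is an equilibrium with factor $\rho$.}

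\subsection{Related results}

Our starting point is the following hardness result for mixed signs.

\begin{theorem}[Magniez, de Rougemont, Santha and Zeitoun~\cite{MRSZ11}]
\label{theorem:mrsz}
For all constants $0<\eps<1$ and $\alpha>1$, finding an $\eps$-approximate Nash equilibrium is $\PLS$-complete in symmetric flip games, and in symmetric non-alternating games with $\alpha$-bounded jump.
\end{theorem}

For asymmetric positive games, Caragiannis, Fanelli, Gravin and Skopalik~\cite{CFGS11} obtained the factor $2+\eps$ for linear delays, and $k^{O(k)}$ for polynomials of degree $k$, in both cases with non-negative coefficients. They sort the players into blocks according to their costs, and let two consecutive blocks move at a time, with different tolerances. Feldotto, Gairing and Skopalik~\cite{FGS14} extended the analysis to other positive delays. Ravindran Vijayalakshmi and Skopalik~\cite{RS20} improved the factors, to $1.61+\eps$ in the linear case, by letting one block play with modified delays. They obtain the factor $(1+\eps)\rho$ whenever the modified delays satisfy a condition called strong $(\rho,0)$-smoothness. Their bound on the number of steps is polynomial in $\max_e d_e(n)/d_e(1)$.

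Among games where the players maximize a payoff, constant factors are known for cut games and other constraint satisfaction games~\cite{BCK10,CFG14}. For cut games the factor $3+\eps$ of~\cite{BCK10} was lowered to about $2.74$ in~\cite{CJ23}.

We will use one hardness result. It is Theorem~5.1 of~\cite{CFGS11}, together with the remark which follows it there.

\begin{theorem}[Caragiannis, Fanelli, Gravin and Skopalik~\cite{CFGS11}]
\label{theorem:cfgs}
For every constant $\rho>1$, finding an equilibrium with factor $\rho$ in a positive congestion game is $\PLS$-complete, even if every edge occurs in the strategies of at most two players.
\end{theorem}

\subsection{Our contributions}

In Section~\ref{sec:tame} we define a property of a single delay function, called $\rho$-tameness, which can be tested by linear programming. In {\bf Theorem~\ref{theorem:main}} we show that if all delay functions are $\rho$-tame, then a $(1+\eps)\rho$-stable state can be reached from any state in a number of moves polynomial in $n$, $m$, $\rho$ and $1/\eps$.

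We take from~\cite{CFGS11} the idea of descending through the scales with two tolerances, and from~\cite{RS20} the use of modified delays. For positive delays, tameness is the strong smoothness condition of~\cite{RS20}. Those algorithms attach a scale to each player, using an estimate of his cost which is valid throughout the run. No such estimate is available when the delays can cancel, or when they range over a superpolynomial interval. We attach the scales to the slots instead. This handles all signs at once, and for positive games it removes the dependence on $d_e(n)/d_e(1)$.

In Section~\ref{sec:market} we treat market sharing games. {\bf Theorem~\ref{theorem:market}} computes in polynomial time an equilibrium with factor $1.602$.

In Section~\ref{sec:slow} we consider nowhere vanishing delays for which $\ln|d(t)|$ is $\eta$-Lipschitz in $\sqrt t$. {\bf Theorem~\ref{theorem:slow}} shows that they are $3\exp(5\eta+2\eta^2)$-tame, and that the factor $3$ is not needed if the sign is constant. The case $\eta=0$ gives $(3+\eps)$-stable states in flip games, in contrast with Theorem~\ref{theorem:mrsz}. For games of one sign we get constant factor equilibria with delays as steep as $\exp(\sqrt t)$ or $-\exp(-\sqrt t)$. We also show that the exponent $1/2$ is the exact limit of tameness. This last statement is a limit of our method, and we do not prove hardness beyond it.

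In Section~\ref{sec:zero} we deduce from Theorem~\ref{theorem:cfgs} that the multiples of a delay function with both zero and nonzero values give a $\PLS$-complete problem for every constant factor ({\bf Theorem~\ref{theorem:zero}}). The dichotomy for rational functions follows.

\section{Games with tame delays}
\label{sec:tame}

Consider one edge with delay function $d$, which for the purpose of this definition may have real values. An {\em exchange} at congestion $f\in\{0,\ldots,n\}$ is a sequence $X$ of $a$ arrivals and $b$ departures, in any order, which starts from congestion $f$ and satisfies $b\le f$ and $a\le n-f$. It ends at congestion $f'=f+a-b$. Each arrival fills a slot and each departure vacates one, so $B(X)$ and $L(X)$ are defined as for a move.

For $\rho\ge1$, we say that $d$ is {\em $\rho$-tame} if there is a function $h:[n]\to\mathbb R$, called a {\em guide}, such that every exchange satisfies
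\begin{equation}
\label{eq:tame}
B(X)-\rho L(X)\le b\,h(f)-a\,h(f+1).
\end{equation}
The undefined values $h(0)$ and $h(n+1)$ occur only with coefficient zero. Tameness is preserved if we increase $\rho$, or multiply $d$ by a positive number.

Let $\psi(y)=y$ for $y\ge0$, and $\psi(y)=\rho y$ for $y<0$. The left side of~(\ref{eq:tame}) is the sum of $\psi(y)$ over the yields $y$ of $X$. For a crossing with yield $y$, we denote by $\hat y$ its yield computed with $h$ in place of $d$.

\begin{lemma}
\label{lem:basic}
Let $d$ be $\rho$-tame with guide $h$.
\begin{enumerate}
\item[(i)] Every crossing satisfies $\psi(y)\le\hat y\le\psi(y)+(\rho-1)|y|$. Equivalently, $h(t)$ lies between $d(t)$ and $\rho d(t)$.
\item[(ii)] Of two consecutive slots, each has size at most $2\rho$ times the size of the other.
\item[(iii)] If $\Gamma\ge1$ and $\tilde d(t)$ lies between $d(t)/\Gamma$ and $\Gamma d(t)$ for all $t$, then $\tilde d$ is $\Gamma^2\rho$-tame.
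\end{enumerate}
\end{lemma}

\begin{proof}
A single crossing is an exchange, so $\psi(y)\le\hat y$. The opposite crossing gives $\hat y\le-\psi(-y)=\psi(y)+(\rho-1)|y|$. This proves (i).

For $1\le f<n$, the two exchanges with $a=b=1$ give
$$h(f+1)-h(f)\le(\rho-1)\min\{|d(f)|,|d(f+1)|\}.$$
If $|d(f+1)|>|d(f)|$, then $d(f+1)>0$ by monotonicity, and $d(f+1)\le h(f+1)\le(2\rho-1)|d(f)|$. If $|d(f)|>|d(f+1)|$, then $d(f)<0$, and $|d(f)|\le-h(f)\le(2\rho-1)|d(f+1)|$. This proves (ii).

For (iii), the benefit and loss of an exchange under $\tilde d$ satisfy $\tilde B-\Gamma^2\rho\tilde L\le\Gamma(B-\rho L)$, so $\Gamma h$ is a guide.
\end{proof}

\begin{theorem}
\label{theorem:main}
Let $0<\eps\le1$. In a congestion game whose delay functions are all $\rho$-tame, a $(1+\eps)\rho$-stable state can be computed in time polynomial in the input length, $\rho$ and $1/\eps$. The algorithm starts from an arbitrary state and makes $O(n^3m^4\rho^5\eps^{-2})$ moves, which are not necessarily improving.
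\end{theorem}

\begin{proof}
We first compute the guides. For given $f,a,b$, the difference $B(X)-L(X)$ does not depend on the order of the exchange, so only an order with the smallest loss matters in~(\ref{eq:tame}). Such an order is a shortest monotone path in an $(a+1)\times(b+1)$ grid. Tameness is thus a system of $O(n^3)$ linear inequalities in $\rho$ and $h$. By linear programming we find the least $\rho\ge1$ which is valid for all edges, together with rational guides $h_e$, and we work with this $\rho$.

We may suppose that some delay is nonzero. Let $D$ and $D_0$ be the largest and the smallest nonzero size of a slot, and set
$$\delta=\eps/10,\qquad C=nm\rho/\delta,\qquad K=18m\rho^3C/\delta,\qquad V_j=DK^{1-j}.$$
The algorithm runs in phases $j=0,1,\ldots,J$, where $J$ is the first index with $V_{J+2}\le\delta D_0$. In phase $j$ the slots are divided into three classes, and a crossing with yield $y$ receives the {\em score}
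$$
\left\{\begin{array}{lll}
\hat y & \mbox{if } |y|\le V_{j+1} & \mbox{(the slot is {\em light}),}\\
\psi(y)-\delta|y| & \mbox{if } V_{j+1}<|y|\le V_j & \mbox{(the slot is {\em medium}),}\\
\psi(y)-2\delta|y| & \mbox{if } |y|>V_j & \mbox{(the slot is {\em heavy}).}
\end{array}\right.
$$
The score $\sigma_j(\mu)$ of a move is the sum of the scores of its crossings. Phase $j$ makes arbitrary moves with $\sigma_j(\mu)>V_{j+2}$, until there is none left.

By Lemma~\ref{lem:basic}(i), the score of a crossing has absolute value at most $2\rho|y|$. Moreover it never increases with $j$, and it drops by at least $\delta|y|$ when the slot changes class.

We will use the following observation twice. Suppose that the algorithm goes from $s$ to $s'$ and crosses only slots of size at most $U$. Call an edge {\em touched} if one of its slots is crossed on the way. On a touched edge $e$, the first crossing is at index $f_e(s)$ or $f_e(s)+1$, and the last one is at index $f_e(s')$ or $f_e(s')+1$. By Lemma~\ref{lem:basic}(ii),
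\begin{equation}
\label{eq:touched}
\mbox{on touched edges, any move from $s$ or from $s'$ crosses only slots of size at most $2\rho U$.}
\end{equation}

The first lemma says that a phase which stays somewhat below the heavy slots is short, and in fact stays far below them.

\begin{lemma}
\label{lem:short}
Suppose that the first $T$ moves of phase $j$ cross only slots of size at most $V_j/(2\rho)$. Then $T\le nm\rho K$, and these moves cross only slots of size at most $CV_{j+1}$.
\end{lemma}

\begin{proof}
Let $M$ be the sum of $|y|$ over all crossings of medium slots in these moves. Since $C\ge1$, both claims follow from
\begin{equation}
\label{eq:energy}
TV_{j+2}+\delta M\le nm\rho V_{j+1}.
\end{equation}
In phase $0$ all slots are light. The crossings of a slot alternate in direction, so their scores add up to at most $\rho D=\rho V_1$. This gives~(\ref{eq:energy}).

Let now $j\ge1$, let $s$ be the state at the beginning of the phase, and let $s'$ be the state after $T$ moves. No heavy slot is crossed. Define the {\em value} of a crossing as $\hat y$ if the slot is light, and as $\psi(y)$ if it is medium. The total value of all crossings is their total score plus $\delta M$, so it is at least the left side of~(\ref{eq:energy}).

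We bound the total value edge by edge. Let $a_e$ be the number of players who use $e$ in $s'$ but not in $s$, and let $b_e$ be the number of those who use it in $s$ but not in $s'$. Writing $f_e=f_e(s)$, we have $b_e\le f_e$ and $a_e\le n-f_e$. The sequence of crossings on $e$ consists of $a_e+r$ arrivals and $b_e+r$ departures, for some $r\ge0$.

If $r>0$, then somewhere an arrival and a departure are adjacent. They cross the same slot, and their values add up to $0$ or to $\psi(y)+\psi(-y)\le0$. Deleting them leaves the other crossings unchanged and does not decrease the total value. After $r$ deletions we have an exchange $X_e$ at congestion $f_e$, with $a_e+b_e\le n$ crossings. By Lemma~\ref{lem:basic}(i) and by~(\ref{eq:tame}), its value is at most
$$B(X_e)-\rho L(X_e)+n(\rho-1)V_{j+1}\ \le\ b_eh_e(f_e)-a_eh_e(f_e+1)+n(\rho-1)V_{j+1}.$$

Consider now the moves $(s,i,s'_i)$, for $i\in[n]$. They involve only touched edges. By~(\ref{eq:touched}) they cross only slots of size at most $V_j$, and these slots were light in phase $j-1$. That phase ended in $s$, and therefore
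$$\sum_{e\in E}\bigl(b_eh_e(f_e)-a_eh_e(f_e+1)\bigr)=\sum_{i=1}^n\sigma_{j-1}(s,i,s'_i)\le nV_{j+1}.$$
The total value is thus at most $(n+nm(\rho-1))V_{j+1}$, which proves~(\ref{eq:energy}).
\end{proof}

The second lemma says that changes on small slots cannot enable a move which crosses a large one.

\begin{lemma}
\label{lem:large}
Consider a moment of phase $j$. Suppose that, for every $k\le j$, all slots crossed so far in phase $k$ have size at most $CV_{k+1}$. Then the next move of phase $j$, if there is one, crosses only slots of size at most $V_j/(2\rho)$.
\end{lemma}

\begin{proof}
For $j=0$ this holds because $D\le V_0/(2\rho)$. Let $j\ge1$, let $s'$ be the current state, and suppose that $\mu'=(s',i,z)$ crosses a slot of size $A>V_j/(2\rho)$. We show that $\sigma_j(\mu')\le0$.

Let $k<j$ be the largest index with $A\le V_k$. If $A>V_{k+1}$, the slot is medium in phase $k$ and heavy in phase $j$. Otherwise $k=j-1$, and the slot is light in phase $k$ and medium in phase $j$. In both cases the slot has changed class, and $A>V_{k+1}/(2\rho)$. With $U=CV_{k+2}$, the latter inequality reads
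$$\delta A>9m\rho^2U.$$

Let $s$ be the state at the end of phase $k$, and let $\mu=(s,i,z)$. Then $\sigma_k(\mu)\le V_{k+2}\le U$. Between $s$ and $s'$ only slots of size at most $U$ were crossed. By~(\ref{eq:touched}), the touched edges contribute at most $4m\rho^2U$ in absolute value to each of $\sigma_k(\mu)$ and $\sigma_j(\mu')$. On the untouched edges, $\mu$ and $\mu'$ make the same crossings. The crossing of size $A$ is among these, because $A>2\rho U$. Its score has dropped by at least $\delta A$ since phase $k$, and no score has increased. Hence
$$\sigma_j(\mu')\le\sigma_k(\mu)-\delta A+8m\rho^2U\le U-m\rho^2U\le0.\qedhere$$
\end{proof}

By induction on the number of moves, the hypotheses of both lemmas hold throughout the run. So every phase ends after at most $nm\rho K$ moves. A move of phase $j$ has score above $V_{j+2}$, and thus crosses a slot of size above $V_{j+2}/(2m\rho)>V_{j+3}$. This size lies in $(V_{j+3},V_j]$, which for a given slot happens for at most three values of $j$. Consequently at most $3nm$ phases contain a move, and the total number of moves is at most $3n^2m^2\rho K=O(n^3m^4\rho^5\eps^{-2})$. The number of phases and the lengths of all numbers are polynomial.

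Finally, let $\mu$ be a move from the last state, with benefit $B>0$ and loss $L$. Every crossing has score at least $\psi(y)-2\delta|y|$, and $B\ge D_0$. Therefore
$$B-\rho L-2\delta(B+L)\le\sigma_J(\mu)\le V_{J+2}\le\delta B.$$
It follows that $B\le\frac{\rho+2\delta}{1-3\delta}L\le(1+\eps)\rho L$.
\end{proof}

The strategy sets are used only to find a move of maximum score. This amounts to finding a strategy of minimum weight, for edge weights which have the same signs as the corresponding delays. The theorem therefore also applies to implicitly given strategies for which this can be done in polynomial time, such as paths in a network with positive delays, or paths in an acyclic network with delays of any sign.

\section{Market sharing games}
\label{sec:market}

Our first application is to negative games in which the value of each edge is shared equally among its users.

\begin{theorem}
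\label{theorem:market}
The function $d(t)=-1/t$ is $\frac{719}{449}$-tame for every $n$. In market sharing games, a $1.602$-stable state, and hence an equilibrium with factor $1.602$, can be computed in polynomial time.
\end{theorem}

\begin{proof}
Since $719/449<1.602$, the second statement follows from the first and from Theorem~\ref{theorem:main}. Let $\theta=270/449$ and $\rho=1+\theta$, and let $H_t=\sum_{k=1}^t1/k$. We use the guide $h=-g$, where
$$g(1)=1,\qquad g(2)=1-\frac{\theta}{2},\qquad g(3)=1-\frac{19\theta}{24},\qquad g(t)=\frac\rho t\quad\mbox{for }t\ge4.$$
For all $t\ge1$ this function satisfies
\begin{gather}
\frac\rho t-\frac\theta{2t-1}\le g(t)\le\frac\rho t,\label{eq:g1}\\
t\,(g(t)-g(t+1))\le\theta\,(H_{2t}-H_t).\label{eq:g2}
\end{gather}
Indeed, (\ref{eq:g1}) is immediate for $t=1$ and $t\ge4$. For $t=2$ its three terms are approximately $0.600$, $0.699$ and $0.801$, and for $t=3$ they are $0.414$, $0.524$ and $0.534$. In~(\ref{eq:g2}) both sides equal $\theta/2$, $7\theta/12$ and $37\theta/60$ for $t=1,2,3$ respectively. For $t\ge4$ the left side is $\rho/(t+1)\le\rho/5<7\theta/12$, while $H_{2t}-H_t$ increases with $t$.

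Consider an exchange from $f$ to $f'=f+a-b$. Its benefits come from the arrivals and its losses from the departures, and $B-L=H_{f'}-H_f$. The $k$th departure, counted from the end, vacates a slot of index at most $f'+k$. Hence $L\ge H_{f+a}-H_{f'}$, and it suffices to show that
$$F(a,b)=H_{f'}-H_f-\theta\,(H_{f+a}-H_{f'})+b\,g(f)-a\,g(f+1)$$
is at most $0$.

If $a\le b<f$, then $1\le f'\le f$, and by~(\ref{eq:g1})
$$F(a,b+1)-F(a,b)=g(f)-\rho/f'\le0.$$
If $a\ge b$, let $u=f'+1\ge f+1$. Then
$$F(a+1,b)-F(a,b)=\frac\rho u-\frac\theta{u+b}-g(f+1)\le\frac\rho{f+1}-\frac\theta{2f+1}-g(f+1)\le0.$$
Here the first inequality holds because $b\le f$ and because $\frac\rho u-\frac\theta{u+f}=\frac1u+\frac{\theta f}{u(u+f)}$ decreases with $u$. The second one is~(\ref{eq:g1}).

Therefore $F(a,b)\le F(c,c)$, where $c=\min\{a,b\}\le f$. We have $F(0,0)=0$. For $c\ge1$,
$$\frac{F(c,c)}c=g(f)-g(f+1)-\theta\,\frac{H_{f+c}-H_f}c\le g(f)-g(f+1)-\theta\,\frac{H_{2f}-H_f}f\le0,$$
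since the average of $1/(f+1),\ldots,1/(f+c)$ decreases with $c$, and by~(\ref{eq:g2}).
\end{proof}

A constant function is $1$-tame, being its own guide. We therefore still obtain a $1.602$-stable state if the players also pay fixed costs for entering the markets.

\section{Games without sign restriction}
\label{sec:slow}

Let $\eta\ge0$. We say that a delay function $d$ is {\em $\eta$-slow} if it never vanishes and
$$\bigl|\ln|d(t)|-\ln|d(t')|\bigr|\le\eta\,\bigl|\sqrt t-\sqrt{t'}\bigr|\qquad\mbox{for all }t,t'\in[n].$$
This is a bounded jump condition which becomes stricter as the congestion grows. For example, if $|d(t)|$ and $|d(t+1)|$ are nonzero and within a factor $1+\beta/\sqrt t$ of each other for all $t$, then $d$ is $3\beta$-slow. A slow function may change sign, and the delay functions of flip games are $0$-slow. For $0<\gamma\le1/2$, the functions $\exp(t^\gamma)$ and $-\exp(-t^\gamma)$ are $1$-slow.

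\begin{theorem}
\label{theorem:slow}
Every non-decreasing $\eta$-slow function is $3\exp(5\eta+2\eta^2)$-tame. If its sign is constant, it is $\exp(5\eta+2\eta^2)$-tame.
\end{theorem}

The square root arises from the following balance. When $f$ players leave an edge and $f$ others replace them, the right side of~(\ref{eq:tame}) is negative, of the order of $f$ times the jump at $f$. For a slow function which keeps its sign, this is $O(\sqrt f\,|d(f)|)$. The exchange must pay for it by its losses, and it cannot avoid about $\sqrt f$ losses of size comparable to $|d(f)|$.

\begin{proof}
We first remove the large jumps which can occur at small congestion. Let $t_0=\min\{n,\max\{1,\lceil\eta^2/4\rceil\}\}$. For $t<t_0$, replace $|d(t)|$ by $|d(t_0)|$ and keep the sign of $d(t)$. The function remains non-decreasing and $\eta$-slow. As $\sqrt{t_0}-1\le\eta/2$, each value changes by a factor of at most $\exp(\eta^2/2)$. By Lemma~\ref{lem:basic}(iii), it suffices to prove that the new function, which we again call $d$, is $\rho$-tame, where
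$$\rho=\exp(5\eta+\eta^2)\ \mbox{ if the sign is constant,}\qquad\rho=3\exp(5\eta+\eta^2)\ \mbox{ otherwise.}$$
We take the guide $h=(1+\eta)d$.

Consider an exchange from $f$ to $f'$, and let $c=\min\{a,b\}$ and $\ell=|a-b|$. Its crossings can be partitioned into $\ell$ {\em direct} crossings, one for each slot between the congestions $f$ and $f'$, and $c$ {\em round trips}, which are pairs of opposite crossings of the same slot. Let $Y$ be the sum, over the round trips, of the size of their slot. The round trips contribute $-(\rho-1)Y$ to $B-\rho L$.

Let $y=d(f)$ if $b>a$, let $y=-d(f+1)$ if $a>b$, and let $y=0$ if $a=b$. As $d$ is non-decreasing, every direct crossing has yield at most $y$. The function $\psi$ is increasing, and $\psi(y)\le(1+\eta)y-\eta|y|$ because $\rho\ge1+2\eta$. Hence
$$B-\rho L\le(1+\eta)\ell y-\eta\ell|y|-(\rho-1)Y.$$
If $c=0$, the right side of~(\ref{eq:tame}) is $(1+\eta)\ell y$, and we are done. Otherwise $1\le f<n$, and we set
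$$\Delta=d(f+1)-d(f),\qquad x=\min\{|d(f)|,|d(f+1)|\}.$$
The right side of~(\ref{eq:tame}) is $(1+\eta)(\ell y-c\Delta)$, and $\ell|y|\ge\ell x$. It remains to prove
\begin{equation}
\label{eq:goal}
(1+\eta)\,c\,\Delta\le\eta\,\ell\,x+(\rho-1)Y.
\end{equation}

Case 1: $d(f)<0<d(f+1)$. Then $x$ is the smallest size of any slot of the edge, so $Y\ge cx$. Also $\Delta=|d(f)|+|d(f+1)|\le2\exp(\eta/2)\,x$. Inequality~(\ref{eq:goal}) follows, since
$$2(1+\eta)\exp(\eta/2)\le2\exp(5\eta+\eta^2)\le\rho-1.$$

Case 2: $d(f)$ and $d(f+1)$ have the same sign. If $f<t_0$, then $\Delta=0$ and there is nothing to prove. Otherwise $f\ge\eta^2/4$, so $u=\eta/(2\sqrt f)\le1$, and $\Delta\le(\exp(u)-1)x\le2ux$. The left side of~(\ref{eq:goal}) is therefore at most
\begin{equation}
\label{eq:left}
\eta(1+\eta)\,x\,c/\sqrt f.
\end{equation}
Since $c\le f$, this is at most $\eta\ell x$ when $\ell\ge(1+\eta)\sqrt f$. So suppose that $\ell<(1+\eta)\sqrt f$, and let $p=\min\{c,\lceil\sqrt f\rceil\}$. Then $c/\sqrt f\le p\le2\sqrt f$.

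We claim that at least $p$ round trips take place on slots whose index $t$ satisfies $|t-f|\le\ell+p$. Let $I$ be the interval with endpoints $f$ and $f'$. If the congestion always stays within distance $p$ of $I$, then all $c$ round trips qualify. If not, it goes beyond this distance on one side of $I$ and comes back, and each of the $p$ slots next to $I$ on that side carries a round trip. This proves the claim.

For such an index $t$ we have $|\sqrt t-\sqrt f|\le|t-f|/\sqrt f\le3+\eta$, so $|d(t)|\ge x\exp(-3\eta-\eta^2)$. Thus
$$Y\ge\exp(-3\eta-\eta^2)\,x\,c/\sqrt f.$$
Finally,
$$\rho-1\ge(\exp(2\eta)-1)\exp(3\eta+\eta^2)\ge\eta(1+\eta)\exp(3\eta+\eta^2).$$
So $(\rho-1)Y$ is at least~(\ref{eq:left}), which proves~(\ref{eq:goal}).
\end{proof}

Together with Theorem~\ref{theorem:main}, this gives the following.

\begin{corollary}
\label{cor:slow}
For every constant $\eta\ge0$ and every $0<\eps\le1$, the following can be computed in time polynomial in the input length and $1/\eps$:
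\begin{enumerate}
\item[(i)] a $(3+\eps)$-stable state in a flip game;
\item[(ii)] a $(3+\eps)\exp(5\eta+2\eta^2)$-stable state in a game with $\eta$-slow delays;
\item[(iii)] a $(1+\eps)\exp(5\eta+2\eta^2)$-stable state in a non-alternating game with $\eta$-slow delays. If the game is positive or negative, this state is an equilibrium with the same factor.
\end{enumerate}
\end{corollary}

Flip games contain cut games. A graph edge of weight $w$ is represented by two resources, one for each side of the cut, with delay $-w/2$ for one user and $w/2$ for two. The loss and the benefit of changing sides are then the payoffs of the vertex before and after the change. Part (i) thus extends the factor $3+\eps$ of~\cite{BCK10} to arbitrary strategy sets and thresholds. For cut games themselves, the factor of~\cite{CJ23} is better.

We now show that the square root in Theorem~\ref{theorem:slow} cannot be replaced by a larger power.

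\begin{proposition}
Let $1/2<\gamma\le1$ and $\rho\ge1$. For all sufficiently large $n$, neither $\exp(t^\gamma)$ nor $-\exp(-t^\gamma)$ is $\rho$-tame.
\end{proposition}

\begin{proof}
Tameness is preserved when $n$ decreases, so we may suppose for a contradiction that it holds for all $n$.

Let $d(t)=\exp(t^\gamma)$. For $f\le n/2$, the exchange made of $f$ departures followed by $f$ arrivals gives $h(f+1)-h(f)\le\frac{\rho-1}f\sum_{t\le f}d(t)$. Take $n\ge4q$ and sum over $q\le f<2q$. By Lemma~\ref{lem:basic}(i),
$$d(2q)-\rho\,d(q)\le\frac{\rho-1}q\sum_{k=1}^{2q-1}k\,d(2q-k).$$
By concavity of $t^\gamma$ we have $d(2q-k)\le d(2q)\exp(-\gamma k(2q)^{\gamma-1})$. Dividing by $d(2q)$ gives $1-o(1)\le O(q^{1-2\gamma})$, which is false for large $q$.

Let now $d=-r$, where $r(t)=\exp(-t^\gamma)$. The exchange made of $f$ arrivals followed by $f$ departures gives $h(f+1)-h(f)\le\frac{\rho-1}f\sum_{t>f}r(t)$. Summing over $q\le f\le n/2$, applying Lemma~\ref{lem:basic}(i), and letting $n$ tend to infinity, we get
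$$r(q)\le\frac{\rho-1}q\sum_{k\ge1}k\,r(q+k).$$
Let $\kappa=2^\gamma-1$. By concavity, $r(q+k)/r(q)$ is at most $\exp(-\kappa kq^{\gamma-1})$ for $k\le q$, and at most $\exp(-\kappa k^\gamma)$ for $k\ge q$. We obtain $1\le O(q^{1-2\gamma})$, again a contradiction.
\end{proof}

\section{Games with vanishing delays}
\label{sec:zero}

A slow function may jump over zero, but it may not take this value. We show that this restriction is necessary. For a set $\mathcal D$ of non-decreasing functions from the positive integers to $\mathbb Q$, a {\em $\mathcal D$-game} is a congestion game in which each delay function is a positive multiple of a member of $\mathcal D$.

\begin{theorem}
\label{theorem:zero}
Let $d$ be a fixed non-decreasing, polynomial time computable function which takes both zero and nonzero values. For every constant $\rho\ge1$, finding a $\rho$-stable state in a $\{d\}$-game is $\PLS$-complete.
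\end{theorem}

\begin{proof}
We may suppose that $\rho>1$. Let $G$ be a game as in Theorem~\ref{theorem:cfgs}. Call {\em owners} of an edge the at most two players in whose strategies it occurs. We replace each edge $e$ by a private edge of constant delay $d_e(1)$ for each owner and, if there are two owners, a common edge with delay $0$ for one user and $d_e(2)-d_e(1)$ for two. We discard the edges whose delay is always zero.

The resulting positive game $G_1$ has the same costs as $G$, so its $\rho$-stable states are equilibria of $G$ with factor $\rho$. Each edge $e$ of $G_1$ has $r_e\in\{1,2\}$ owners. Its delay is some $w_e>0$ when all of them use it, and $0$ otherwise.

There is a $k\ge1$ such that exactly one of $d(k)$ and $d(k+1)$ is zero. We build a $\{d\}$-game $G_2$ with the help of dummy players, whose only strategy is a single edge.

Case 1: $d(k)=0<d(k+1)$. We give $e$ the delay function $\frac{w_e}{d(k+1)}\,d$, and we put $k+1-r_e$ dummy players on it. The owners then see the same delays as in $G_1$.

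Case 2: $d(k)<0=d(k+1)$. We replace $e$ by an edge $\bar e$, which belongs to a strategy of an owner exactly when $e$ did not. We give $\bar e$ the delay function $\frac{w_e}{|d(k)|}\,d$, and we put $k-1$ dummy players on it. Joining $e$ now corresponds to leaving $\bar e$. If all other owners use $e$, this vacates slot $k$ and yields $-w_e$. Otherwise it vacates slot $k+1$ and yields $0$. These are the yields of joining $e$ in $G_1$, and the opposite crossings have the opposite yields in both games.

In both cases the states of $G_1$ and $G_2$ are in bijection, and corresponding moves have the same benefit and the same loss. A $\rho$-stable state of $G_2$ therefore gives an equilibrium of $G$ with factor $\rho$.
\end{proof}

\begin{corollary}
Let $\mathcal D$ be a fixed finite set of nonzero rational functions with rational coefficients, each defined and non-decreasing on the positive integers. If no member of $\mathcal D$ has a positive integer root, then for some constant $\rho$ a $\rho$-stable state of a $\mathcal D$-game can be computed in polynomial time. Otherwise this problem is $\PLS$-complete for every constant $\rho\ge1$.
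\end{corollary}

\begin{proof}
A rational function $d$ without zeros or poles at the positive integers satisfies $\bigl|\ln|d(t+1)/d(t)|\bigr|=O(1/t)$. Since $\sqrt{t+1}-\sqrt t\ge1/(3\sqrt t)$, it is $\eta$-slow for some $\eta$ independent of $n$, and Corollary~\ref{cor:slow} gives the first statement. The second one follows from Theorem~\ref{theorem:zero}.
\end{proof}

\end{document}
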